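# Strong convergence of a cyclic split equality algorithm with separate inertia in the two spaces: sharp safeguard exponents with application

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial cyclic viscosity algorithm of Batra et al. for split equality problems extrapolates both variables with one coefficient, limited by a tolerance $\tau_n$ divided by the square root of the last step length. We ask how large the tolerance may be when each space applies this safeguard to its own step and chooses its own coefficient. We answer the question for consistent problems, viscosity weights $\sigma_n$ decreasing like $n^{-a}$ with $0<a\le1$, and tolerances $\tau_n=c_0\sigma_n^\theta$. Strong convergence is guaranteed on all problems in Hilbert spaces exactly when $\theta>3/4$, and on all finite-dimensional problems exactly when $\theta\ge3/4$. Under a global Hölder error bound of order $q$, the exact condition is $\theta>(3-2q)/(4-2q)$. The counterexamples use only metric projections and exist however small the upper bound on the inertia is. At the critical tolerance they converge again if the coefficient is shared. We also treat the customary safeguard without a square root, for which $\theta>1$ is necessary even on polyhedral problems. The results are applied to a two-machine model of radiation therapy.

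**Mathematics Subject Classification:** 47H09; 47J25; 49J40; 90C25

**Keywords:** Split equality problems; Inertial extrapolation; Cyclic algorithms; Demicontractive operators; Error bounds

## 1 Introduction

In 1994, Censor and Elfving [2] formulated the split feasibility problem. In 2013, Moudafi [3] extended it to the split equality problem, where two constrained variables are linked by an equation $Ax=By$. Algorithms for such problems often combine the viscosity method [4], which gives strong convergence, with the inertial step of Alvarez and Attouch [5]; see, for example, [6, 7]. The usual analysis keeps the inertial displacement of smaller order than the viscosity weight and treats it as an error.

In 2024, Batra et al. [1] studied the following problem. Let $H_1,H_2,H_3$ be real Hilbert spaces and let $A:H_1\to H_3$, $B:H_2\to H_3$ be bounded linear operators. On $H_1$ we are given:

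- demicontractive operators $S_1,\dots,S_N$ with each $I-S_k$ demiclosed at zero;
- maximal monotone operators $K_i$, $i\ge1$;
- finitely many inverse strongly monotone operators $L_j^x$ and a nonempty closed convex set $Q_1$.

The corresponding data on $H_2$ are $U_1,\dots,U_P$, $T_i$, $L_j^y$ and $Q_2$. The solution set $\Gamma$ consists of the pairs $(x,y)$ with $Ax=By$ and
$$
\begin{aligned}
x&\in\bigcap_k\operatorname{Fix}S_k\cap\bigcap_iK_i^{-1}(0)\cap\bigcap_j\operatorname{VIP}(Q_1,L_j^x),\\
y&\in\bigcap_k\operatorname{Fix}U_k\cap\bigcap_iT_i^{-1}(0)\cap\bigcap_j\operatorname{VIP}(Q_2,L_j^y).
\end{aligned}\tag{1.1}
$$
Here $\operatorname{VIP}(Q,L)$ is the set of $x\in Q$ such that $\langle Lx,x'-x\rangle\ge0$ for all $x'\in Q$. Throughout, we assume $\Gamma\ne\emptyset$.

The algorithm of [1] visits the operators $S_k$ and $U_k$ cyclically. Its inertial coefficient obeys
$$
0\le\gamma_n\le\min\Big\{\beta,\ \frac{\tau_n}{\sqrt{\|x_n-x_{n-1}\|+\|y_n-y_{n-1}\|}}\Big\},\tag{1.2}
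$$
where $\sum\tau_n<\infty$, $\tau_n=o(\sigma_n)$, and $\sigma_n$ is the viscosity weight.

Two features of (1.2) motivate this paper. The denominator is the square root of a step length, where the step length itself is customary. Also, one coefficient serves both spaces, although in the application of [1] they describe two different treatment machines. We therefore ask: *how large may $\tau_n$ be if each space applies the safeguard on its own?*

For $0<p\le1$ and $0<\beta<1$ we allow any coefficients with
$$
0\le\gamma_n^x,\gamma_n^y\le\beta,\qquad \gamma_n^x\|x_n-x_{n-1}\|^p\le\tau_n,\qquad \gamma_n^y\|y_n-y_{n-1}\|^p\le\tau_n.\tag{1.3}
$$
The case $p=1/2$ contains (1.2), and $p=1$ is the customary rule. The answer depends on the order $q\in[0,1]$ of a global error bound (Definition 2.3). Every problem has such a bound with $q=0$, and polyhedral feasibility problems have one with $q=1$. The critical exponent is
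$$
\kappa(p,q)=1-\frac{1-p}{2-q}.\tag{1.4}
$$

We prove that $\tau_n=o(\sigma_n^\kappa)$ gives strong convergence. For weights decreasing like $n^{-a}$, $0<a\le1$, we prove that convergence can fail when $\tau_n$ is any positive multiple of $\sigma_n^\kappa$. When $q=0$ and $p<1$, failure at this endpoint requires infinite dimension.

The failure comes from the cyclic control, which makes the iterates zigzag. Separate coefficients can turn that zigzag into a steady drift. When $q>0$, this happens even if each space simply takes the largest coefficient allowed by (1.3).

The convergence theory of inertial fixed point iterations in [5, 8, 9] uses scalar coefficients on the whole space. Blockwise inertia is used for minimization in [10, 11], where the analysis rests on an objective function, which (1.1) need not have. Hölder error bounds give rates for fixed point iterations in [12] and for Halpern's iteration in [13], both without inertia. To our knowledge, neither the dependence of the permissible tolerance on an error bound nor a matching lower bound for separate coefficients has been established before.

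## 2 Preliminaries

We work in $H=H_1\times H_2$ and put $G(x,y)=Ax-By$. We write $t_+=\max\{t,0\}$ and use the convention $0^0=1$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1** An operator $S$ is *$k_0$-demicontractive*, with $0\le k_0<1$, if $\|Sx-\bar x\|^2\le\|x-\bar x\|^2+k_0\|x-Sx\|^2$ for all $x$ and all $\bar x\in\operatorname{Fix}S$. The operator $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$. An operator $L$ is *$\bar c$-inverse strongly monotone* if $\langle Lx-Lx',x-x'\rangle\ge\bar c\|Lx-Lx'\|^2$ for all $x,x'$.

Fix constants $k_0$ and $\bar c>0$ valid for all the data in (1.1). Let $L^x$ and $L^y$ be convex combinations, with positive weights, of the $L_j^x$ and of the $L_j^y$. They are $\bar c$-inverse strongly monotone. Let $J_i:H\to H$ be the resolvent of a fixed positive multiple of $K_i\times T_i$.

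We use freely that projections and resolvents are firmly nonexpansive, and that $I-T$ is demiclosed when $T$ is nonexpansive [14]. All the sets in (1.1) are closed and convex, and hence so is $\Gamma$. The next facts are also standard.

**Lemma 2.2**

(i) *If $t_i\ge0$, $\sum_{i\ge0}t_i=1$ and $(v_i)$ is bounded, then $\|\sum t_iv_i\|^2\le\sum t_i\|v_i\|^2-t_0\sum t_i\|v_i-v_0\|^2$.*

(ii) *If $S$ is $k_0$-demicontractive, $\bar x\in\operatorname{Fix}S$ and $0\le t\le1$, then $\|(1-t)x+tSx-\bar x\|^2\le\|x-\bar x\|^2-t(1-k_0-t)\|x-Sx\|^2$.*

(iii) *The function $\nu\mapsto\|x-P_Q(x-\nu v)\|$ is nondecreasing on $(0,\infty)$.*

(iv) *For $\nu>0$, $\operatorname{Fix}P_{Q_1}(I-\nu L^x)=\operatorname{VIP}(Q_1,L^x)=\bigcap_j\operatorname{VIP}(Q_1,L_j^x)$, and likewise in $H_2$.*

*Proof* Parts (i) and (ii) follow by expanding the squares.

For (iii), put $v_\nu=x-P_Q(x-\nu v)$ and let $0<t<1$. Monotonicity of the normal cone gives $\langle v_{t\nu}-tv_\nu,v_\nu-v_{t\nu}\rangle\ge0$. Hence $(\|v_{t\nu}\|-\|v_\nu\|)(\|v_{t\nu}\|-t\|v_\nu\|)\le0$, so $\|v_{t\nu}\|\le\|v_\nu\|$.

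For the nontrivial inclusion in (iv), let $x\in\operatorname{VIP}(Q_1,L^x)$ and let $\bar x$ be a common solution. Then $\langle L^xx-L^x\bar x,x-\bar x\rangle\le0$, so $L_j^xx=L_j^x\bar x$ for all $j$. The nonnegative numbers $\langle L_j^x\bar x,x-\bar x\rangle$ then have a nonpositive weighted mean, so they vanish. Thus $x$ is a common solution. □

Fix $0<\epsilon<\min\{1,\bar c\}$ and numbers $\bar\eta_i>0$ with $\sum\bar\eta_i<1$. Put
$$
V(x,y)=\big(P_{Q_1}(x-\epsilon L^xx),\,P_{Q_2}(y-\epsilon L^yy)\big),\qquad \operatorname{res}_S(x)=\inf_{x'}\{\|x-x'\|+\|x'-Sx'\|\}.
$$
If $S$ is Lipschitz, then $\operatorname{res}_S(x)$ is comparable to $\|x-Sx\|$. If $S=P_Q$, it equals $\operatorname{dist}(x,Q)$.

**Definition 2.3** The *residual* of $z=(x,y)$ is
$$
\mathcal R(z)=\|Gz\|+\|z-Vz\|+\Big(\sum_i\bar\eta_i\|z-J_iz\|^2\Big)^{1/2}+\sum_k\operatorname{res}_{S_k}(x)+\sum_k\operatorname{res}_{U_k}(y).
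$$
The problem has an *error bound of order* $q\in[0,1]$ if
$$
\operatorname{dist}(z,\Gamma)\le C(1+\|z\|)^{1-q}\,\mathcal R(z)^q\quad\text{for all }z\in H.\tag{2.1}
$$

**Lemma 2.4** *Each term of $\mathcal R$ is Lipschitz and vanishes on $\Gamma$. If $z_n\rightharpoonup z$ and $\mathcal R(z_n)\to0$, then $z\in\Gamma$.*

*Proof* The first claim is immediate. If $\operatorname{res}_{S_k}(x_n)\to0$, there are $x_n'$ with $x_n'-x_n\to0$ and $x_n'-S_kx_n'\to0$, so demiclosedness applies. The same holds for $U_k$. For the other terms, use weak continuity of $G$, nonexpansiveness of $V$ and $J_i$, and Lemma 2.2(iv). □

From now on, $\sigma_n\in(0,1)$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$. Split $\{1,2,\dots\}$ into consecutive blocks $I_1,I_2,\dots$ with $1\le\sum_{I_j}\sigma_n<2$. Call a nonnegative sequence $(t_n)$ *negligible* if $\sum_{I_j}t_n\to0$ as $j\to\infty$. The following is a block form of Xu's lemma [15].

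**Lemma 2.5** *Let $s_n,t_n\ge0$, $0<c\le1$ and $s_{n+1}\le(1-c\sigma_n)s_n+t_n$. Then, for $n\in I_j$,*
$$
s_n\le e^{-c(j-1)}s_1+\sum_{i\le j}e^{-c(j-1-i)}\sum_{k\in I_i}t_k .
$$
*In particular, $s_n\to0$ if $(t_n)$ is negligible.*

*Proof* Crossing the block $I_i$ multiplies the bound by at most $e^{-c}$ and adds at most $\sum_{I_i}t_k$. □

## 3 Main results

Let $\psi=(\psi_1,\psi_2)$ be a contraction on $H$ with constant $\lambda<1$. Let $z^*$ be the unique point with $z^*=P_\Gamma\psi(z^*)$. Put $W_n=(S_n,U_n)$, with indices read modulo $N$ and $P$. Let $V_n$ be defined like $V$, with steps $\nu_n^x,\nu_n^y$ in place of $\epsilon$.

**Algorithm 3.1** Choose $z_0,z_1\in H$, tolerances $\tau_n\ge0$, and parameters with
$$
\begin{gathered}
\epsilon\le\nu_n^x,\nu_n^y\le2\bar c-\epsilon,\qquad \epsilon\le a_n\le1-k_0-\epsilon,\\
\delta_n,\mu_n\ge\epsilon,\qquad\eta_{n,i}\ge\bar\eta_i,\qquad\delta_n+\mu_n+\sum_i\eta_{n,i}=1.
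\end{gathered}
$$
Given $z_n=(x_n,y_n)$, choose $\gamma_n^x,\gamma_n^y$ subject to (1.3) and compute
$$
\begin{cases}
e_n=\big(\gamma_n^x(x_n-x_{n-1}),\ \gamma_n^y(y_n-y_{n-1})\big),\qquad w_n=z_n+e_n,\\
h_n=\sigma_n\psi(z_n)+(1-\sigma_n)V_nw_n,\qquad u_n=h_n-\rho_nG^*Gh_n,\\
z_{n+1}=\delta_nh_n+\mu_n\big((1-a_n)h_n+a_nW_nh_n\big)+\sum_i\eta_{n,i}J_iu_n.
\end{cases}\tag{3.1}
$$
If $Gh_n\ne0$, take $\rho_n\in(\epsilon,\bar\rho_n-\epsilon)$, where $\bar\rho_n=2\|Gh_n\|^2/\|G^*Gh_n\|^2$. Otherwise $\rho_n$ is arbitrary.

We call any resulting sequence $(z_n)$ a *run*. The coefficients are *maximal* if each is the largest that (1.3) permits.

**Remark 3.2** With $\gamma_n^x=\gamma_n^y$, (3.1) is the recursion of [1]. As printed there, the parameter conditions require $\nu_n^x,\nu_n^y$ and $\sigma_n$ both to stay away from zero and to tend to zero. They also give one positive lower bound to infinitely many summable weights. The conditions above are a consistent version of them.

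Put $\ell=\max\{N,P\}$, $D_n=\|z_n-z_{n-1}\|$, $d_n=\operatorname{dist}(z_n,\Gamma)$, and
$$
\begin{gathered}
g_n^2=\|V_nw_n-w_n\|^2+\|z_{n+1}-h_n\|^2+\|W_nh_n-h_n\|^2+\|Gh_n\|^2+\sum_i\bar\eta_i\|h_n-J_ih_n\|^2,\\
b_n=\|e_n\|+\|h_n-V_nw_n\|,\qquad M_n=\sum_{k=n}^{n+\ell-1}(g_k+b_k),
\end{gathered}
$$
with $g_n\ge0$. By (1.3),
$$
\|e_n\|\le\min\{D_n,\ 2\tau_nD_n^{1-p}\}.\tag{3.2}
$$

**Lemma 3.3** *For $\bar z\in\Gamma$ we have $\|V_nw_n-\bar z\|\le\|w_n-\bar z\|$ and $\|z_{n+1}-\bar z\|\le\|h_n-\bar z\|$. Moreover,*
$$
d_{n+1}^2\le(d_n+b_n)^2-cg_n^2,\tag{3.3}
$$
$$
D_{n+1}\le b_n+2g_n,\qquad\mathcal R(z_n)+\mathcal R(h_n)\le CM_n.\tag{3.4}
$$

*Proof* Consider either component of $V_n$, with step $\nu$, operator $L$, input $w$, output $w'$ and solution component $\bar w$. Firm nonexpansiveness of the projection gives
$$
\|w'-\bar w\|^2\le\|w-\bar w\|^2-\nu(2\bar c-\nu)\|Lw-L\bar w\|^2-\|w-w'-\nu(Lw-L\bar w)\|^2.
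$$
Hence
$$
\|V_nw_n-\bar z\|^2\le\|w_n-\bar z\|^2-c\|V_nw_n-w_n\|^2.\tag{3.5}
$$

If $Gh_n\neq0$, then $\rho_n(\bar\rho_n-\rho_n)\ge\epsilon\bar\rho_n/2$. Since $G\bar z=0$, in all cases $\|u_n-\bar z\|^2\le\|h_n-\bar z\|^2-\epsilon\|Gh_n\|^2$. Lemma 2.2(i), (ii) and firm nonexpansiveness of $J_i$ now give
$$
\begin{aligned}
\|z_{n+1}-\bar z\|^2\le{}&\|h_n-\bar z\|^2-\epsilon^3\|W_nh_n-h_n\|^2\\
&-\sum_i\eta_{n,i}\big(\epsilon\|Gh_n\|^2+\|u_n-J_iu_n\|^2+\epsilon\|h_n-J_iu_n\|^2\big).
\end{aligned}
$$
We also have
$$
\begin{gathered}
\|h_n-J_ih_n\|\le2\|h_n-J_iu_n\|+\|u_n-J_iu_n\|,\\
\|z_{n+1}-h_n\|^2\le\|W_nh_n-h_n\|^2+\sum_i\eta_{n,i}\|h_n-J_iu_n\|^2.
\end{gathered}
$$
Therefore
$$
\|z_{n+1}-\bar z\|^2\le\|h_n-\bar z\|^2-c\big(g_n^2-\|V_nw_n-w_n\|^2\big).\tag{3.6}
$$
For $\bar z=P_\Gamma z_n$, (3.5) gives $\|h_n-\bar z\|^2\le(d_n+b_n)^2-c\|V_nw_n-w_n\|^2$. With (3.6), this proves (3.3).

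The points $w_n,h_n,z_{n+1}$ lie within $b_n+2g_n$ of $z_n$. Every $S_k$ and $U_k$ is used in any $\ell$ consecutive steps. So (3.4) follows from Lemma 2.2(iii) and the Lipschitz continuity of the terms of $\mathcal R$. □

The next estimate is the source of the exponent (1.4).

**Lemma 3.4** *Assume* (2.1), *put $\kappa=\kappa(p,q)$, and let $\tau_n=O(\sigma_n^\kappa)$. Then every run is bounded, and*
$$
\sup_j\sum_{n\in I_j}\big(M_n^{2-q}+D_n^{2-q}+b_n\big)<\infty.\tag{3.7}
$$

*Proof* Since $1-p=(2-q)(1-\kappa)$, (3.2) and Hölder's inequality give
$$
\sum_{I_j}\|e_n\|\le2\Big(\sum_{I_j}\tau_n^{1/\kappa}\Big)^{\kappa}\Big(\sum_{I_j}D_n^{2-q}\Big)^{1-\kappa}.\tag{3.8}
$$
By Lemma 3.3,
$$
\|z_{n+1}-z^*\|\le(1-(1-\lambda)\sigma_n)\|z_n-z^*\|+C\sigma_n+\|e_n\|.\tag{3.9}
$$

Fix $j$ and put $\Lambda_j=1+\max\{\|z_n-z^*\|:0\le n\le\max I_j\}$. A hat will denote division by $\Lambda_j$, and all constants will be independent of $j$. By (3.2) and (3.9), $\|z_n\|\le C\Lambda_j$ for $n\le\max I_j+\ell+1$. Consequently, for $n\le\max I_j+\ell$, the numbers $\hat d_n,\hat D_n,\hat b_n,\hat g_n$ are bounded, and $\hat b_n\le C\sigma_n+\|e_n\|/\Lambda_j$.

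For $n\in I_j$, (2.1) and (3.4) give $\hat d_n+\hat b_n\le C\hat M_n^q$. Factoring the difference of squares in (3.3), we obtain
$$
\hat g_n^2\le C\hat M_n^q\,(\hat d_n+\hat b_n-\hat d_{n+1}),
$$
where the last factor is nonnegative. Let $0<t<1$. Considering separately the cases $\hat g_n\le t\hat M_n$ and $\hat g_n>t\hat M_n$, we get
$$
\hat g_n^{2-q}\le t\hat M_n^{2-q}+Ct^{-1}(\hat d_n+\hat b_n-\hat d_{n+1}).
$$
Put $X_j=\sum_{I_j}\hat M_n^{2-q}$. The definition of $M_n$ and telescoping give
$$
X_j\le C+C\sum_{I_j}(\hat g_n^{2-q}+\hat b_n)\le CtX_j+Ct^{-1}\Big(1+\sum_{I_j}\hat b_n\Big).
$$
Fixing a small $t$, we find $X_j\le C(1+\Lambda_j^{-1}\sum_{I_j}\|e_n\|)$.

By (3.4), $\sum_{I_j}\hat D_n^{2-q}\le C(1+X_j)$. So (3.8) gives
$$
\sum_{I_j}\|e_n\|\le C\Lambda_j^{1-p}(1+X_j)^{1-\kappa}.
$$
Thus $X_j\le C(1+X_j)^{1-\kappa}$. As $\kappa>0$, the numbers $X_j$ are bounded, and $\sum_{I_j}\|e_n\|\le C\Lambda_j^{1-p}$.

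Lemma 2.5, applied to (3.9), now gives $\Lambda_j\le C+C\Lambda_j^{1-p}$. Since $p>0$, the $\Lambda_j$ are bounded, and (3.7) follows. □

**Theorem 3.5** *Let the problem have an error bound of order $q\in[0,1]$, which is no restriction when $q=0$. Let $\kappa=\kappa(p,q)$ and $\tau_n=O(\sigma_n^\kappa)$. A run of Algorithm* 3.1 *converges strongly to $z^*$ in each of the following cases:*

(i) *$\tau_n=o(\sigma_n^\kappa)$;*

(ii) *$\gamma_n^x=\gamma_n^y$ for all large $n$;*

(iii) *$q=0$, $p<1$, and $H_1,H_2$ are finite-dimensional.*

*Proof* By Lemma 3.4, the run is bounded, and so are the block sums of $M_n^2$, $D_n^2$ and $b_n$. Put
$$
\Phi_n=\|z_n-z^*\|^2,\qquad t_n=2\sigma_n\langle\psi(z^*)-z^*,h_n-z^*\rangle_+.
$$
Lemma 3.3, convexity and the inequality $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$ give $\Phi_{n+1}\le\sigma_n\lambda\Phi_n+(1-\sigma_n)\|w_n-z^*\|^2+t_n$. Hence
$$
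\Phi_{n+1}\le(1-(1-\lambda)\sigma_n)\Phi_n+\big(\|w_n-z^*\|^2-\Phi_n\big)_++t_n.\tag{3.10}
$$

For each $\zeta>0$ there is $C_\zeta$ such that
$$
\langle\psi(z^*)-z^*,h_n-z^*\rangle\le\zeta+C_\zeta\mathcal R(h_n)\quad\text{for all }n.
$$
Otherwise Lemma 2.4 would give $\bar z\in\Gamma$ with $\langle\psi(z^*)-z^*,\bar z-z^*\rangle\ge\zeta$, contrary to $z^*=P_\Gamma\psi(z^*)$. Also,
$$
\sum_{I_j}\sigma_nM_n\le\big(2\max_{I_j}\sigma_n\big)^{1/2}\Big(\sum_{I_j}M_n^2\Big)^{1/2}\to0.
$$
By (3.4), $(t_n)$ is therefore negligible. By Lemma 2.5, it remains to show that the middle term of (3.10) is negligible. This term is at most $C\|e_n\|$.

*Case (i).* By (3.7) and (3.8), $(\|e_n\|)$ is negligible.

*Case (ii).* We use the argument of Alvarez and Attouch [5]. Let $\gamma_n$ be the common coefficient and put $\pi_n=(\Phi_n-\Phi_{n-1})_+$. For large $n$,
$$
\|w_n-z^*\|^2-\Phi_n=\gamma_n(\Phi_n-\Phi_{n-1})+\gamma_n(1+\gamma_n)D_n^2\le\beta\pi_n+2\|e_n\|D_n.
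$$
Since $\|e_n\|\le C\tau_n\to0$, the sequence $(\|e_n\|^2)$ is negligible. By the Cauchy–Schwarz inequality, so is $t_n'=t_n+2\|e_n\|D_n$. From (3.10), $\pi_{n+1}\le\beta\pi_n+t_n'$. Thus $\pi_n\to0$, and
$$
(1-\beta)\sum_{I_j}\pi_n\le\pi_{\min I_j}+\sum_{I_j}t_n'\to0.
$$

*Case (iii).* Since $b_n\to0$, (3.3) and (3.4) give
$$
d_{n+\ell}^2\le d_n^2-c\mathcal R(z_n)^2+o(1).
$$
Fix $\zeta>0$. By compactness and Lemma 2.4, $\mathcal R(z_n)$ is bounded away from zero on the indices with $d_n\ge\zeta$. Along each residue class modulo $\ell$, the number $d_n^2$ thus eventually falls by a fixed amount when $d_n\ge\zeta$, and rises by at most $o(1)$ otherwise. As $\zeta$ is arbitrary, $d_n\to0$. Summing (3.3), we get
$$
c\sum_{I_j}g_n^2\le d_{\min I_j}^2+\sum_{I_j}b_n(2d_n+b_n)\to0.
$$
By (3.4), $(D_n^2)$ is negligible. Since $\kappa<1$, (3.8) shows that $(\|e_n\|)$ is negligible. □

We now show that these conditions are sharp. A *projection problem* is an instance of (1.1) in which $Q_1=H_1$, $Q_2=H_2$, the operators $L_j^x,L_j^y,K_i,T_i$ are zero, and all $S_k,U_k$ are metric projections.

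In both constructions below, $P=1$, $U_1=I$ and $GG^*=\|G\|^2I$. We use the parameters
$$
\delta_n=\tfrac1{12},\quad\mu_n=\tfrac14,\quad a_n=\tfrac45,\quad\eta_{n,i}=\tfrac23\,2^{-i},\quad\rho_n=\tfrac32\|G\|^{-2},
$$
which are allowed with $\epsilon=1/12$. The algorithm becomes
$$
h_n=\sigma_n\psi(z_n)+(1-\sigma_n)w_n,\qquad z_{n+1}=h_n+\tfrac15(W_nh_n-h_n)-\|G\|^{-2}G^*Gh_n.\tag{3.11}
$$

**Theorem 3.6** *Let $p,q\in(0,1]$, $\beta\in(0,1)$ and $c_0>0$. Suppose that $(\sigma_n)$ is nonincreasing, $\sigma_{n+1}/\sigma_n\to1$, and $\tau_n=c_0\sigma_n^{\kappa(p,q)}$. There are a projection problem in $\mathbb R^3\times\mathbb R$ with an error bound of order $q$, a constant map $\psi$, and a number $\zeta>0$ such that, for* (3.11):

(i) *every run whose coefficients are maximal for all large $n$ satisfies $\|z_n-z^*\|>\zeta$ infinitely often;*

(ii) *some run has no limit.*

*The sets are polyhedral when $q=1$.*

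*Proof* Multiplying the sets, $\psi$ and the iterates by $t>0$ multiplies the tolerance by $t^p$. It therefore suffices to treat one value of $c_0$.

Let $\omega>0$ be small, depending only on $p$ and $\beta$. Put
$$
c_0=\omega^{3-2p},\qquad r_n=\omega^{-2}\sigma_n^{1/(2-q)},\qquad\phi(s)=(q\omega^5s_+)^{1/q}.
$$
The function $\phi$ is convex, and its right derivative satisfies $0\le\phi'\le\omega^5\phi^{1-q}$. In particular, $\phi'\le\omega^5$ on $(-\infty,1]$. We have
$$
\sigma_n\le\omega^2r_n,\qquad\tau_nr_n^{1-p}=\omega\sigma_n,\qquad r_n\phi'(s)\le2\omega\sigma_n\ \text{ whenever }\phi(s)\le2r_n.\tag{3.12}
$$

Write $x=(s,\xi,\chi)$ and set
$$
Ax=\omega\xi+\chi,\qquad By=y,\qquad\Omega_\pm=\{x:\pm\xi\ge\phi(s)\},\qquad\psi\equiv(1,0,0,0).
$$
Let $S_1=S_2=P_{\Omega_+}$ and $S_3=P_{\Omega_-}$. Then $\Gamma=\{s\le0,\ \xi=0,\ \chi=y\}$ and $z^*=0$.

To check the error bound, put $\varrho=\mathcal R(z)$. The point $x$ lies within $\varrho$ of both sets, so $\phi(s-\varrho)\le\varrho-|\xi|$. Hence
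$$
\operatorname{dist}(z,\Gamma)\le s_++2|\xi|+|Gz|\le4\varrho+\varrho^q/(q\omega^5).
$$
Since $\varrho\le C(1+\|z\|)$, (2.1) follows.

Suppose that, for all large $n$, the coefficients are maximal and $\|z_n\|\le\zeta$, where $\zeta\le1/4$ is chosen below. All subsequent estimates are for large $n$. The constants in them are absolute, and in particular independent of $\omega$.

*Step 1: the recursion.* Put $v_n=h_n-z_n$ and $R_n=\phi(s_n)$. Then $v_n\to0$, and (3.2) and (3.12) give
$$
\|e_n\|\le2\omega\sigma_n(1+D_n/r_n),\qquad\|v_n\|\le4\omega^2(r_n+D_n).\tag{3.13}
$$
Define $f_n(\xi,R)=\frac15(R-\xi)_+$ if step $n$ uses $\Omega_+$, and $f_n(\xi,R)=-\frac15(R+\xi)_+$ otherwise.

Projection onto $\Omega_+$ moves an outside point $(s',\xi')$ by $(-\varphi t,t)$, where $0\le\varphi\le\phi'(s')$ and $\xi'+t=\phi(s'-\varphi t)$. The case of $\Omega_-$ is symmetric. Thus $\frac15(W_nh_n-h_n)=(-k_n,t_n,0,0)$ with
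$$
0\le k_n\le\phi'(s_n')|t_n|,\qquad t_n=f_n(\xi_n,R_n)+O\big(\omega^2(|\xi_n|+R_n)+\|v_n\|\big),\tag{3.14}
$$
where $s_n'$ is the first coordinate of $h_n$. From (3.11), $Gz_{n+1}=\omega t_n$. It follows that $s_{n+1}=s_n'-k_n$ and
$$
\begin{aligned}
\xi_{n+1}-\xi_n&=t_n+O(\omega^2|t_{n-1}|+\|v_n\|),\\
\chi_{n+1}-\chi_n&=-\omega t_{n-1}/(2+\omega^2)+O(\|v_n\|),\\
y_{n+1}-y_n&=\omega t_{n-1}/(2+\omega^2)+O(\|v_n\|).
\end{aligned}\tag{3.15}
$$

*Step 2: $\xi_n$ follows a periodic orbit.* The recursion $\Xi_{n+1}=\Xi_n+f_n(\Xi_n,1)$ has the $3$-periodic solution $(\Xi_1,\Xi_2,\Xi_3)=(11,21,29)/61$. Its increments $\Delta_n=\Xi_{n+1}-\Xi_n$ are $(10,8,-18)/61$.

For fixed $R\ge0$, the sequence $R\,\Xi_n$ is an orbit of the maps $\xi\mapsto\xi+f_n(\xi,R)$. Each of these maps has slope $4/5$ except where it is the identity. No $\xi$ satisfies both $\xi>R$ and $\xi<-R$. So any three consecutive maps compose to a $\frac45$-contraction.

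Put
$$
E_n=|\xi_n-R_n\Xi_n|,\quad Z_n=D_n+|t_{n-1}|,\quad F_n=E_n+\omega Z_n,\quad Y_n=R_n+r_n,\quad\Sigma_n=F_n+Y_n.
$$
By (3.13)–(3.15), $Z_{n+1}\le C\Sigma_n$, and
$$
|R_{n+1}-R_n|+|r_{n+1}-r_n|+|\xi_{n+1}-\xi_n-f_n(\xi_n,R_n)|\le C\omega\Sigma_n.
$$
In particular $\Sigma_{n+1}\le C\Sigma_n$. Freezing $R=R_n$ for three steps, we find an absolute constant $C_1$ with
$$
F_{n+3}\le\tfrac45F_n+C_1\omega\Sigma_n,\qquad Y_{n+3}\ge Y_n-C_1\omega\Sigma_n.
$$
If $C_1\omega\le1/20$, these imply
$$
F_{n+3}-20C_1\omega Y_{n+3}\le\tfrac9{10}(F_n-20C_1\omega Y_n).
$$
The positive part of $F_n-20C_1\omega Y_n$ therefore decays geometrically. It is $o(r_n)$, because $r_{n+1}/r_n\to1$. Hence
$$
E_n+|R_{n+1}-R_n|\le C\omega Y_n,\qquad D_n+|t_n|\le CY_n,\qquad\|v_n\|\le C\omega^2Y_n.\tag{3.16}
$$

*Step 3: the amplitude $R_n$ is at least $r_n/2$.* Suppose $R_n\le r_n$. Then $\phi(s_n')\le2r_n$, and (3.12)–(3.14) and (3.16) give $\|e_n\|+k_n\le C\omega\sigma_n$. So
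$$
s_{n+1}-s_n\ge\sigma_n(1-s_n)-\|e_n\|-k_n\ge\sigma_n/2.
$$
In particular $R_{n+1}\ge R_n$. Since $(s_n)$ is bounded and $\sum\sigma_n=\infty$, the opposite case $R_n>r_n$ occurs infinitely often. In that case (3.16) gives $R_{n+1}\ge r_n/2$. As $(r_n)$ is nonincreasing, induction gives $R_n\ge r_n/2$ for all large $n$.

*Step 4: the drift.* Now $Y_n\le3R_n$. Thus $R_{n+1}=R_n(1+O(\omega))$ and $t_n=R_n(\Delta_n+O(\omega))$. By (3.15),
$$
|\xi_n-\xi_{n-1}|\ge R_n/10,\quad|\chi_n-\chi_{n-1}|\le C\omega R_n,\quad y_n-y_{n-1}=\tfrac12\omega R_n(\Delta_{n-2}+O(\omega)).
$$
By (3.12), $\tau_n/|y_n-y_{n-1}|^p\le C\omega^2<\beta$, so this quotient equals $\gamma_n^y$. The last two coordinates of $e_n$ therefore satisfy $|e_n^\chi|\le C\omega\tau_nR_n^{1-p}$ and
$$
e_n^\chi+e_n^y=\tau_n(\omega R_n/2)^{1-p}\big(\operatorname{sgn}(\Delta_{n-2})|\Delta_{n-2}|^{1-p}+O(\omega^p)\big).
$$
Over one period, the leading terms in the last bracket add up to
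$$
\Theta=\frac{10^{1-p}+8^{1-p}-18^{1-p}}{61^{1-p}}>0.\tag{3.17}
$$

Put $m_n=\chi_n+y_n$. By (3.11), $m_{n+1}=(1-\sigma_n)(m_n+e_n^\chi+e_n^y)$. Step 3 and (3.12) give $\tau_n(\omega R_n/2)^{1-p}\ge\omega^2\sigma_n/4$. When $\omega^p$ is small compared with $\Theta$, we conclude that
$$
m_{n+3}-m_n\ge(\omega^2\Theta/8-6\zeta)\,\sigma_n.
$$
Take $\zeta=\omega^2\Theta/100$. Then $(m_n)$ is unbounded, a contradiction. This proves (i).

For (ii), alternate two phases. Use maximal coefficients until $\|z_n\|>\zeta$. Then use zero coefficients until $\|z_n\|<\zeta/2$. Each phase ends, by (i) and by Theorem 3.5(ii) respectively. □

The remaining endpoint is $q=0$. We treat it by a gliding hump construction.

**Theorem 3.7** *Let $p\in(0,1]$, $\beta\in(0,1)$ and $c_0>0$. Suppose that $(\sigma_n)$ is nonincreasing and that $n^a\sigma_n$ has a positive finite limit for some $a\in(0,1]$. Let $\tau_n=c_0\sigma_n^{(1+p)/2}$. There is a projection problem whose sets are closed subspaces, with $\Gamma=\{0\}$, such that some run of* (3.11) *with $\psi=0$ converges weakly but not strongly.*

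*Proof* Let $H_1=\ell^2\times\ell^2$, $H_2=H_3=\ell^2$, $A(\xi,\chi)=\xi+\chi$ and $B=I$. For positive numbers $\alpha_i$ chosen below, step $n$ projects onto
$$
\{(\xi,\chi):\xi_i=(-1)^n\alpha_i\chi_i\text{ for all }i\}.
$$
Thus $N=2$ and $\Gamma=\{0\}$. We take $z_0=z_1$ and $\gamma_n^x=0$. We write $\gamma_n=\gamma_n^y$ and always set $\gamma_n=0$ for odd $n$.

*Step 1: one cell.* Call the triple of $i$th coordinates a *cell*. A cell with parameter $\alpha$ evolves by
$$
z_{n+1}=(1-\sigma_n)\,\mathsf T((-1)^n\alpha)\big(z_n+\gamma_n(y_n-y_{n-1})\mathbf e_3\big),\qquad \mathsf T(\alpha)=I-\frac{\mathbf n_\alpha\mathbf n_\alpha^T}{5(1+\alpha^2)}-\frac{\mathbf g\mathbf g^T}3,
$$
where $\mathbf n_\alpha=(1,-\alpha,0)$, $\mathbf g=(1,1,-1)$ and $\mathbf e_3=(0,0,1)$. Put $\mathbf k=(0,1,1)$ and $\mathbf v=(-4,-1,1)/26$, so that $\mathbf v\perp\mathbf k$. Direct calculation gives
$$
\mathsf T(\alpha)(\mathbf k+\alpha\mathbf v)=\mathbf k-\alpha\mathbf v+O(\alpha^2).
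$$

The symmetric matrix $\mathsf T(0)$ fixes $\mathbf k$. On $\mathbf k^\perp$ it has trace $4/5$ and determinant $-1/15$. So it is invertible, and its norm on $\mathbf k^\perp$ is less than $9/10$.

For $\alpha\ne0$, the matrices $\mathsf T(\pm\alpha)$ are symmetric with spectra in $[-1/5,1]$, and they have no common nonzero fixed vector. Hence $\|\mathsf T(\alpha)\mathsf T(-\alpha)\|<1$. For even $n$, the linear map $z_{n-1}\mapsto z_{n+1}$ is
$$
(1-\sigma_n)(1-\sigma_{n-1})\mathsf T(\alpha)\mathsf T(-\alpha)+O(\gamma_n).\tag{3.18}
$$

Fix a small $\omega>0$ with $\omega^2<\beta$, and let $0<\alpha\le\omega^2$. Suppose that $z_{n_0}=m_{n_0}(\mathbf k-\alpha\mathbf v)$, with $n_0$ odd and $m_{n_0}>0$. Suppose also that, for $n\ge n_0$, we have $\gamma_n\le\omega^2$, and $\gamma_n=0$ unless $n$ is even and $\sigma_{n-1}\le3\alpha^2$. We claim that, for $n\ge n_0$,
$$
z_n=m_n(\mathbf k+(-1)^n\alpha\mathbf v+\mathbf f_n),\qquad\mathbf f_n\perp\mathbf k,\quad\|\mathbf f_n\|\le\omega\alpha,
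$$
and, with absolute implied constants,
$$
m_{n+1}=(1-\sigma_n)m_n\big(1+\gamma_n\alpha(\tfrac1{26}+O(\omega))+O(\alpha^2)\big).\tag{3.19}
$$

We argue by induction. If $n$ is even and $\sigma_{n-1}\le3\alpha^2$, then $m_{n-1}=m_n(1+O(\alpha^2))$, so
$$
y_n-y_{n-1}=m_n\alpha(\tfrac1{13}+O(\omega)).\tag{3.20}
$$
In every case, therefore,
$$
\frac{z_{n+1}}{(1-\sigma_n)m_n}=\mathbf k+(-1)^{n+1}\alpha\mathbf v+\mathsf T(0)\mathbf f_n+\gamma_n\alpha(\tfrac1{13}+O(\omega))\mathsf T(0)\mathbf e_3+O(\alpha^2).
$$
The component along $\mathbf k$ gives (3.19). The orthogonal component gives $\|\mathbf f_{n+1}\|\le\frac9{10}\omega\alpha+O(\omega^2\alpha)\le\omega\alpha$. This proves the claim.

*Step 2: adding a cell.* Choose $c_1>0$ with $n\sigma_{2n}\ge c_1$ for all $n$. Fix a large constant $K>200/(pc_1)$, and then $\zeta\in(0,1)$ with $K\zeta^p<c_0$.

Suppose that $i-1$ cells, their initial values, and the coefficients before an odd time $n_0$ have been chosen. Suppose that these cells together satisfy the strict inequalities
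$$
\gamma_n\|y_n-y_{n-1}\|^p<\tau_n\quad(n<n_0).\tag{3.21}
$$
We also require $\gamma_n\le\omega^2$, and $\sigma_{n-1}\le1/2$ whenever $\gamma_n>0$. The construction starts with $i=n_0=1$.

By (3.18), there is $\gamma_*\in(0,\omega^2]$ such that the existing cells decay geometrically, uniformly over all later choices $\gamma_n\le\gamma_*$. Take $\gamma_*$ no larger than at earlier stages.

For $\alpha\le\omega^2$, the finitely many maps (3.18) before time $n_0$ have inverses bounded uniformly in $\alpha$. We may therefore prescribe the value $m_{n_0}(\mathbf k-\alpha\mathbf v)$ of the new cell at time $n_0$. Choose $m_{n_0}>0$, independently of $\alpha$, so small that its initial value has norm at most $2^{-i}$ and (3.21) is preserved.

Take a large even integer $\bar n$ and put $\alpha_i=\alpha=\sqrt{\sigma_{2\bar n}}$. Then $\alpha\le\omega^2$, $K\alpha\le\gamma_*$, and $\alpha^2\le\sigma_n\le3\alpha^2$ for $\bar n-1\le n\le2\bar n$. Set $\gamma_n=0$ for $n_0\le n<\bar n$. By (3.19),
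$$
\log(1/m_{\bar n})\le C'\Big(1+\sum_{n\le\bar n}\sigma_n\Big)\le C''\bar n\alpha^2\log\bar n,\tag{3.22}
$$
where $C',C''$ do not depend on $\bar n$.

For even $n\ge\bar n$, as long as $m_n<\zeta$, set
$$
\gamma_n=\min\{\gamma_*,\ K\alpha(\zeta/m_n)^p\}.
$$
Then $\gamma_n\ge K\alpha$. As $K$ is large, (3.19) gives $m_{n+2}\ge m_n\exp(\gamma_n\alpha/50)$. Consider
$$
\Psi(m)=\frac{\log m}{\gamma_*}+\frac{(m/\zeta)^p}{pK\alpha}.
$$
As a function of $\log m$, it is convex, with derivative at least $1/\gamma_n$ at $m_n$. So $\Psi(m_{n+2})-\Psi(m_n)\ge\alpha/50$.

If $m_n<\zeta$ for all even $n\in[\bar n,2\bar n]$, summing and using (3.22) would give
$$
\frac1{100}\le\frac{\Psi(\zeta)-\Psi(m_{\bar n})}{\bar n\alpha}\le\frac{C''\alpha\log\bar n}{\gamma_*}+\frac1{pKc_1}.
$$
This is false for large $\bar n$. Let $n_1$ be the first even index in $[\bar n,2\bar n]$ with $m_{n_1}\ge\zeta$, and set $\gamma_{n_1}=0$.

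It remains to check the safeguard for even $n\in[\bar n,n_1)$. There $m_n\ge m_{\bar n}$, and $\alpha m_{\bar n}\ge e^{-o(\bar n)}$ by (3.22). The older cells are exponentially small in $\bar n$. By (3.20), all $i$ cells together thus satisfy $\|y_n-y_{n-1}\|\le\alpha m_n$. Hence
$$
\gamma_n\|y_n-y_{n-1}\|^p\le K\zeta^p\alpha^{1+p}<c_0\sigma_n^{(1+p)/2}=\tau_n.
$$
The next stage starts at $n_0=n_1+1$.

*Step 3: conclusion.* The initial values are square summable, and (3.21) passes to the limit as a weak inequality. We obtain a run with $\|z_n\|\ge\zeta$ infinitely often. Each cell tends to zero, and the run is bounded by Lemma 3.4. Hence $z_n\rightharpoonup0$. □

**Corollary 3.8** *Let $(\sigma_n)$ be as in Theorem* 3.7, *and let $\tau_n=c_0\sigma_n^\theta$ with $c_0>0$ and $\theta\ge0$. Fix $p\in(0,1]$ and $\beta\in(0,1)$. Call the tolerance* safe *for a class of consistent problems if every run of Algorithm* 3.1 *on every problem of the class converges strongly, for all allowed choices of the other parameters.*

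(i) *For $q\in[0,1]$, it is safe for the problems with an error bound of order $q$ if and only if $\theta>\kappa(p,q)$. In particular, it is safe for all problems if and only if $\theta>(1+p)/2$.*

(ii) *If $p<1$, it is safe for all finite-dimensional problems if and only if $\theta\ge(1+p)/2$. If $p=1$, the condition is $\theta>1$.*

*Proof* Sufficiency follows from Theorem 3.5. Enlarging the tolerance enlarges the set of runs, so Theorems 3.6 and 3.7 give necessity in (i). For necessity in (ii), apply Theorem 3.6 with a small $q>0$ such that $\theta\le\kappa(p,q)$. □

**Remark 3.9**

(i) For the algorithm of Batra et al. [1], with the parameter conditions of Algorithm 3.1, Theorem 3.5(ii) replaces $\sum\tau_n<\infty$ and $\tau_n=o(\sigma_n)$ by $\tau_n=O(\sigma_n^{3/4})$. We do not claim that this is optimal for a shared coefficient.

(ii) Theorem 3.5(ii) applies to the problems and tolerances of Theorems 3.6 and 3.7. Their divergence is therefore caused by the use of separate coefficients.

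(iii) For $p=1$, the condition $\tau_n=o(\sigma_n)$ is the familiar one; see, for example, [6]. Theorem 3.6 shows that with separate coefficients it cannot be weakened to $\tau_n=O(\sigma_n)$, even for polyhedral problems and arbitrarily small $\beta$.

(iv) Inequality (2.1) is used only at the iterates. For a run known to be bounded, an error bound on bounded sets is enough.

## 4 Applications

**Intensity-modulated radiation therapy.** In the model of [1], the nonnegative matrices $A$ and $B$ map the beamlet intensities of two machines to doses. One seeks
$$
x\in\bigcap_{k=1}^N(X_+\cap X_k),\qquad y\in\bigcap_{k=1}^P(Y_+\cap Y_k),\qquad Ax=By,\tag{4.1}
$$
where $X_+$ and $Y_+$ are the nonnegative orthants of Euclidean spaces. This is the projection problem with $S_k=P_{X_+\cap X_k}$ and $U_k=P_{Y_+\cap Y_k}$. Bounds on intensities and voxel doses make $X_k$ and $Y_k$ polyhedral.

**Corollary 4.1** *Let* (4.1) *be consistent and polyhedral, and let each machine use* (1.3) *with $p=1/2$. If $\tau_n=o(\sqrt{\sigma_n})$, every run converges to $z^*$. If $\tau_n=c_0\sqrt{\sigma_n}$, with $c_0$ and $(\sigma_n)$ as in Theorem* 3.6, *there are such a problem with one voxel and a constant $\psi$ for which no run of* (3.11) *with maximal coefficients converges to $z^*$.*

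*Proof* Hoffman's theorem [16] bounds the distance to the solution set of a consistent finite linear system by a constant times the largest violation. This gives (2.1) with $q=1$, and Theorem 3.5(i) applies.

For the second claim, take the example of Theorem 3.6 with $q=1$. Its matrices are nonnegative. Translate the sets and $\psi$ by $(\bar x,A\bar x)$, where $\bar x=(1,1,1)$, and intersect the sets with the orthants. Then $z^*=(\bar x,A\bar x)$ has positive entries, so intersecting does not change the projections near $z^*$. A run with maximal coefficients converging to $z^*$ would, after translation, satisfy the original recursion for all large $n$. The proof of Theorem 3.6(i) uses only large $n$ and excludes this. □

## 5 Numerical example

The values in this section are exact consequences of Sections 3 and 4; no simulation is involved.

**Example 5.1** Take $\sigma_n=1/(2n+1)$, as in the experiment of [1], and $\tau_n=(2n+1)^{-\theta}$. Table 1 lists the safe exponents.

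**Table 1** Necessary and sufficient conditions on $\theta$ for separate coefficients

| Class of consistent problems | $p=1/2$ | $p=1$ |
|---|---|---|
| All problems in Hilbert spaces | $\theta>3/4$ | $\theta>1$ |
| All finite-dimensional problems | $\theta\ge3/4$ | $\theta>1$ |
| Error bound of order $1/2$ | $\theta>2/3$ | $\theta>1$ |
| Polyhedral projection problems in finite dimension | $\theta>1/2$ | $\theta>1$ |

In Theorem 3.6, the steps of $y_n$ during one cycle are approximately proportional to $(10,8,-18)/61$, and these add up to zero. With $p=1/2$ and maximal coefficients, the inertial displacements are proportional to their signed square roots. Those add up to
$$
\Theta=\frac{\sqrt{10}+\sqrt8-\sqrt{18}}{\sqrt{61}}\approx0.224.
$$
The two short steps thus outweigh the long one. A shared coefficient would cancel this drift to leading order, because $\chi_n$ takes the opposite steps. With separate coefficients, the larger oscillation of $\xi_n$ keeps $\gamma_n^x$ too small for that cancellation.

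## 6 Conclusion

For power-law weights and tolerances, we have determined when the inertial cyclic split equality algorithm is guaranteed to converge strongly if the two spaces extrapolate separately. The threshold exponent is $1-(1-p)/(2-q)$, where $p$ is the power in the safeguard and $q$ is the order of the error bound. For the customary safeguard it equals $1$ for every $q$. For the square-root safeguard it ranges from $1/2$ for polyhedral feasibility problems to $3/4$ in general, and the endpoint $3/4$ separates finite from infinite dimension.
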